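\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\title{On a Short Proof of the Mean Cycle Time Formula\\ for Tandem Queues with Infinite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
A finite series of single-server queues with infinite buffers is studied. The
interarrival times, and the service times at each server, are taken to be
sequences of independent and identically distributed nonnegative random
variables with finite means. We give a short proof of the known fact that the
mean cycle time exists with probability one and equals the largest of these
means. The proof compares the system with one explicit timetable in which each
server is slightly slower than its predecessor. It consists of the strong law
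of large numbers and a single induction, and it needs neither finite variances
nor independence between the sequences. The argument is also applied to two
systems of two servers with blocking, no intermediate buffer, and mutually
independent sequences.
\end{abstract}

\section{Introduction}

We deal with customers who pass through finitely many single-server queues in
series, each with unlimited waiting room. The quantity of interest is the mean
cycle time, that is, the long-run average interval between departures from the
last server. Krivulin and Nevzorov \cite[Theorem~7]{KN} treat the case in which
the interarrival and service times form mutually independent sequences of
independent and identically distributed (i.i.d.) random variables. They prove
that the mean cycle time exists if the means are finite, and that it equals the
largest mean if the variances are finite too. Existence is derived from
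Kingman's subadditive ergodic theorem \cite{Kingman}. The value is found by
writing the departure epochs as maxima over lattice paths, and then applying
three classical moment inequalities.

The formula can be reached in other ways, and it is known that finite variances
are unnecessary. For one server, it goes back to Loynes \cite{Loynes}. For a
series of servers, it follows from the ergodic theory of max-plus linear
systems \cite{Baccelli,Merlet}; see also \cite{Krivulin} for triangular
systems. That theory again rests on Kingman's theorem. Chen and Mandelbaum
\cite{CM} analyze bottlenecks in much more general networks through fluid
limits, assuming only that long-run averages exist.

The shortest earlier proof known to us, and the closest to ours, is a folklore
sample-path argument in the tradition of \cite{Loynes,CM,ES}. It has three
steps. First, the recursion for one queue is solved in terms of a running
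maximum. Second, the limit is carried through this maximum, by showing that
$u_{n}/n\to u$ implies $\max_{k\leq n}u_{k}/n\to\max(u,0)$, or by a functional
law of large numbers. Third, the result is passed from server to server.

The proof below replaces these three steps with one comparison. We delay the
servers and lengthen their service times so that, once started, none of them
ever waits for a customer. The resulting timetable consists of plain sums, and
a one-line induction shows that the actual system is never behind it. No
recursion is solved and no running maximum is estimated. The ingredients are
classical. Monotonicity of tandem queues in the service times is well known
(see, e.g., \cite{Tay}), and a small increase of the service times is a
familiar device for treating critically loaded queues. The fact that a sequence
with negative drift is bounded above is the basis of \cite{Loynes}. Our
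contribution is only the way these are combined, and we claim no novelty for
the formulas.

Section~\ref{sec-2} fixes the model and notation, and Section~\ref{sec-3}
records the two facts needed for the main proof, which is given in
Section~\ref{sec-4}. The remaining text shows that the by-products obtained in
\cite{KN} survive the simplification: Section~\ref{sec-5} treats the two
systems with blocking, and Section~\ref{sec-6} includes the rate of convergence
under finite variances.

\section{Tandem Queues with Infinite Buffers}\label{sec-2}

Customers visit servers $1,\ldots,M$ in this order, and are served in order of
arrival. Let $\tau_{0n}\geq0$ be the $n$th interarrival time, and
$\tau_{mn}\geq0$ the $n$th service time at server $m$. For $m=0,\ldots,M$, put
\[
S_{m}(0)=0,\qquad S_{m}(n)=\tau_{m1}+\cdots+\tau_{mn}.
\]

Customer $n$ arrives at time $D_{0}(n)=S_{0}(n)$, and leaves server $m$ at time
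$D_{m}(n)$. The system is initially empty, so that $D_{m}(0)=0$. A service
begins when both the customer and the server are available, which gives
\begin{equation}\label{equ-rec}
D_{m}(n)=\max(D_{m-1}(n),D_{m}(n-1))+\tau_{mn},
\qquad 1\leq m\leq M,\quad n\geq1.
\end{equation}

The mean cycle time is the limit of $D_{M}(n)/n$ as $n\to\infty$. When it is
positive, its reciprocal is the throughput.

\section{Preliminary Results}\label{sec-3}

The only result quoted in the main proof is Kolmogorov's strong law of large
numbers (see, e.g., \cite{Durrett}).

\begin{theorem}\label{the-slln}
If $\xi_{1},\xi_{2},\ldots$ are i.i.d.\ and $\mathbb{E}|\xi_{1}|<\infty$, then
$(\xi_{1}+\cdots+\xi_{n})/n\to\mathbb{E}[\xi_{1}]$ with probability one
(w.p.1).
\end{theorem}

We also need the obvious lower bound on the departure epochs.

\begin{lemma}\label{lem-low}
For all $m=0,\ldots,M$ and $n\geq0$, we have $D_{M}(n)\geq S_{m}(n)$.
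\end{lemma}

\begin{proof}
By (\ref{equ-rec}), $D_{m}(n)$ is nondecreasing in $m$, and
$D_{m}(k)-D_{m}(k-1)\geq\tau_{mk}$ for $k\geq1$. Hence
$D_{M}(n)\geq D_{m}(n)\geq S_{m}(n)$.
\end{proof}

\section{Evaluation of the Mean Cycle Time}\label{sec-4}

The next statement contains both assertions of \cite[Theorem~7]{KN}.

\begin{theorem}\label{the-main}
For each $m=0,\ldots,M$, let $\tau_{m1},\tau_{m2},\ldots$ be i.i.d.\
nonnegative random variables with finite mean $a_{m}$. The sequences may depend
on one another in any way. Then, w.p.1,
\[
\lim_{n\to\infty}\frac{D_{M}(n)}{n}=\gamma,
\qquad\text{where}\quad
\gamma=\max_{0\leq m\leq M}a_{m}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{the-slln}, w.p.1 we have $S_{m}(n)/n\to a_{m}$ for all $m$. Fix
such an outcome. Lemma~\ref{lem-low} gives $\liminf D_{M}(n)/n\geq\gamma$.

Now take $\varepsilon>0$ and, with $C\geq0$ to be chosen, define the timetable
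\begin{equation}\label{equ-T}
T_{m}(n)=S_{m}(n)+(\gamma-a_{m}+m\varepsilon)n+mC.
\end{equation}
Its growth rate $\lim T_{m}(n)/n=\gamma+m\varepsilon$ increases strictly with
$m$. Thus, for $C=0$, only finitely many of the inequalities
\begin{equation}\label{equ-busy}
T_{m-1}(n)\leq T_{m}(n-1),\qquad 1\leq m\leq M,\quad n\geq1,
\end{equation}
can fail. The right side contains $C$ once more than the left side, so we can
choose $C$ large enough for all of them to hold.

Then $D_{m}(n)\leq T_{m}(n)$. Indeed, this is clear when $m=0$ or $n=0$, and
otherwise induction on $m+n$ gives
\[
D_{m}(n)
\leq\max(T_{m-1}(n),T_{m}(n-1))+\tau_{mn}
=T_{m}(n-1)+\tau_{mn}
\leq T_{m}(n).
\]
Therefore $\limsup D_{M}(n)/n\leq\gamma+M\varepsilon$, and $\varepsilon$ is
arbitrary.
\end{proof}

In the timetable (\ref{equ-T}), server $m$ opens at time $mC$ and spends an
extra $\gamma-a_{m}+m\varepsilon$ on every customer. Inequality
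(\ref{equ-busy}) says that the next customer is always present by the time the
server is ready.

Kingman's theorem also supplies convergence of the expected values in
\cite{KN}. Here this follows from Fatou's lemma.

\begin{corollary}\label{cor-mean}
With the assumptions of Theorem~\ref{the-main},
$\mathbb{E}|D_{M}(n)/n-\gamma|\to0$. In particular,
$\mathbb{E}[D_{M}(n)]/n\to\gamma$.
\end{corollary}

\begin{proof}
Induction on $m+n$ in (\ref{equ-rec}) gives
$D_{m}(n)\leq S_{0}(n)+\cdots+S_{m}(n)$. Hence the variables
\[
\frac{S_{0}(n)+\cdots+S_{M}(n)}{n}+\gamma
-\left|\frac{D_{M}(n)}{n}-\gamma\right|
\]
are nonnegative. They converge w.p.1 to $r=a_{0}+\cdots+a_{M}+\gamma$, so
Fatou's lemma yields $r\leq r-\limsup\mathbb{E}|D_{M}(n)/n-\gamma|$.
\end{proof}

\section{Tandem Queues with Finite Buffers}\label{sec-5}

The proofs of Lemma~\ref{lem-low} and Theorem~\ref{the-main} use the
probabilistic assumptions only through the limits $S_{m}(n)/n\to a_{m}$. They
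use (\ref{equ-rec}) only through the inequalities
\begin{equation}\label{equ-ineq}
\begin{aligned}
D_{m}(n)&\geq\max(D_{m-1}(n),D_{m}(n-1)+\tau_{mn}),\\
D_{m}(n)&\leq\max(D_{m-1}(n),D_{m}(n-1))+\tau_{mn}.
\end{aligned}
\end{equation}
This observation covers both examples in \cite[Section~5]{KN}. Each has two
servers, with an infinite buffer before the first and no buffer between them.
We assume three mutually independent sequences of i.i.d.\ nonnegative times
with finite means $a_{0},a_{1},a_{2}$. Only the equation for $D_{1}(n)$ differs
from (\ref{equ-rec}).

Under manufacturing blocking, a customer who has been served stays at the first
server until the second is free:
\[
D_{1}(n)=\max(\max(D_{0}(n),D_{1}(n-1))+\tau_{1n},D_{2}(n-1)).
\]
Since $D_{1}(n)\geq D_{2}(n-1)$, we have $D_{2}(n)=D_{1}(n)+\tau_{2n}$. Put
$\tau_{20}=0$ and $\eta_{n}=\max(\tau_{1n},\tau_{2,n-1})$. Then
\[
D_{1}(n)=\max(D_{0}(n)+\tau_{1n},D_{1}(n-1)+\eta_{n}),
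\]
so (\ref{equ-ineq}) holds for a single server with service times $\eta_{n}$.
The variables $\eta_{2},\eta_{3},\ldots$ are i.i.d.\ and integrable, and
$\tau_{2n}/n=(S_{2}(n)-S_{2}(n-1))/n\to0$ w.p.1. Consequently, w.p.1,
\[
\lim_{n\to\infty}\frac{D_{2}(n)}{n}
=\lim_{n\to\infty}\frac{D_{1}(n)}{n}
=\max(a_{0},\mathbb{E}\max(\tau_{11},\tau_{21})).
\]

Under communication blocking, the first server starts a service only when the
second is free:
\[
D_{1}(n)=\max(D_{0}(n),D_{1}(n-1),D_{2}(n-1))+\tau_{1n}.
\]
Again $D_{2}(n)=D_{1}(n)+\tau_{2n}$. As $D_{2}(n-1)\geq D_{1}(n-1)$, we obtain
\[
D_{2}(n)=\max(D_{0}(n),D_{2}(n-1))+(\tau_{1n}+\tau_{2n}).
\]
This is (\ref{equ-rec}) for a single server, and so
$D_{2}(n)/n\to\max(a_{0},a_{1}+a_{2})$ w.p.1.

\section{Concluding Remarks}\label{sec-6}

If all service times vanish, then $D_{M}(n)=S_{0}(n)$, and
Theorem~\ref{the-main} becomes the strong law for nonnegative summands. Thus
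the proof quotes only the degenerate case in which no queueing occurs. With
Birkhoff's ergodic theorem in place of the strong law, it applies unchanged
when each sequence is nonnegative, stationary, ergodic and integrable.

The timetable also recovers the rate of order $n^{-1/2}$ noted in \cite{KN}.
Suppose, in addition to the assumptions of Theorem~\ref{the-main}, that the sum
$\sigma^{2}$ of the variances of $\tau_{01},\ldots,\tau_{M1}$ is finite. Fix
$N\geq1$, and in (\ref{equ-T}) take
\[
\varepsilon=0,\qquad C=\gamma+2\Delta,\qquad
\Delta=\max_{0\leq m\leq M}\,\max_{0\leq n\leq N}|S_{m}(n)-a_{m}n|.
\]
For $1\leq n\leq N$, we have $T_{m}(n-1)-T_{m-1}(n)\geq C-\gamma-2\Delta=0$, so
the same induction gives $D_{M}(N)\leq T_{M}(N)$. Doob's inequality
\cite{Durrett} states that
$\mathbb{E}[\max_{n\leq N}X_{n}^{2}]\leq4\mathbb{E}[X_{N}^{2}]$ for a
square-integrable martingale $X_{n}$. Applying it to each $S_{m}(n)-a_{m}n$ and
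summing over $m$, we get $\mathbb{E}[\Delta^{2}]\leq4\sigma^{2}N$, whence
$\mathbb{E}[\Delta]\leq2\sigma\sqrt{N}$. Since
$\mathbb{E}[T_{M}(N)]=\gamma N+M\,\mathbb{E}[C]$, this and Lemma~\ref{lem-low}
give
\[
0\leq\frac{\mathbb{E}[D_{M}(N)]}{N}-\gamma
\leq\frac{M\gamma}{N}+\frac{4M\sigma}{\sqrt{N}}.
\]

\end{document}
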